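# How Many Instruments Do Jumping Slopes Need? Sharp Regime Lengths and Minimax Rates in Differenced Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bada et al. (2021) estimate a panel model with $n$ units and $T$ periods whose $P$ slopes jump at slope-specific dates. They use $2P$ instruments besides the constant. We determine how far this requirement can be relaxed. We assume bounded slopes, sampling errors with exponential-type tails, and instruments that are strong in every period but known to be valid only for the differenced equation.

With $S\le T/3$ jumps, $P$ instruments give the parametric rate up to a logarithmic factor if the jumps of each slope are at least $2P+1$ periods apart. They date sufficiently large jumps exactly if these are at least $P+1$ periods apart. Both lengths are sharp. With one period less, there are designs with $2P-1$ instruments in which $n$ must be exponential in $S$.

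We then leave the spacing free and consider just-identified first stages that are i.i.d. over time, reversible, and satisfy a bounded density condition. For $P=1$, $S\gg\log^4 n$ and $\log T=n^{o(1)}$, the minimax mean squared error has exact order $(S/T)\min\{1,\log(eT/S)/\log n\}^2$. The lower bound holds for every odd $P$. For even $P$, $T\ge n$ and $S\ge T/\sqrt n$, the rate is polynomial in $n$, but no faster than $1/(\sqrt n\log n)$.

## 1 Introduction

A large cross-section is usually thought to make structural breaks easy to handle. Each period supplies many observations, so even very short regimes ought to be estimable. With individual effects and endogenous regressors, this reasoning depends heavily on the number of instruments.

We consider the model
$$Y_{it}=\alpha_i+\theta_t+X_{it}'\beta_t+e_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1}$$
in which each of the $P$ coordinates of $\beta_t$ is piecewise constant, with $S$ jumps in total. Bada et al. (2021) difference (1) and treat $\beta_t$ and $\beta_{t-1}$ as separate parameters. Their wavelet estimator has mean squared error of order $S/(Tn^{\kappa})$ for any $\kappa<1$, up to logarithms. They also recover the jump dates, with no restriction on spacing.

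The price is a rank condition on $2P$ instruments besides the constant. A model with constant slopes needs only $P$. The doubling looks like an artifact, since their first step ignores that each $\beta_t$ occurs in two consecutive equations (their Remark 4). We ask whether a better estimator can avoid it.

Our contributions, under the assumptions of Section 2.3, are the following.

1. **Estimation.** Any $q\ge P$ instruments suffice if the jumps of each slope are at least $2P+1$ periods apart. At spacing $2P$, even $2P-1$ instruments can leave an error of order $S/T$ until $n$ is exponential in $S$ (Theorem 1).
2. **Dating.** For jumps above the noise level, the corresponding sharp spacing is $P+1$ (Theorem 2).
3. **Typical designs.** With free spacing, arbitrarily small random fluctuations of a just-identified, reversible first stage already slow estimation down. For one regressor we find the exact minimax order for $\log^4n\ll S<T$. It is $1/\log^2n$ when $S\asymp T$ (Theorem 3). With $S\asymp T$ and $T\ge n$, a polynomial rate is possible if and only if $P$ is even, and the rate $n^{-\kappa}$ fails for every $P$ when $\kappa>1/2$ (Theorems 3 and 4).

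These lower bounds apply even when the slopes are point identified and the instruments are strong in every period.

Qian and Su (2016) estimate common breaks by penalized GMM on first differences. As Bada et al. note, their theory starts from a consistent preliminary estimate of every $\beta_t$. Kaddoura (2025) treats coefficient-specific breaks by penalization, and Kaddoura (2026) gives lower bounds for dating kinks. For a step function observed directly with noise variance $1/n$, the minimax rate is $S\log(eT/S)/(nT)$ for $S\ge2$; see Gao, Han and Zhang (2020, Theorem 4.1). We know of no earlier minimax analysis of the differenced moment conditions with $P\le q<2P$.

The mechanism behind our third contribution comes from the theory of disordered chains. Dyson (1953) found that a random bidiagonal operator can have a fraction of order $1/\log^2(1/x)$ of its singular values below $x$. Kotowski and Virág (2017) proved this in general by counting wells of a random walk. Localization near the extreme point of such a well goes back to Golosov (1984). Brouwer et al. (1998, 2000) discovered the parity effect for coupled chains. We claim none of these phenomena. Our results concern minimax risk, where the jump budget lets the parameter exploit rare stretches of the design. This produces the factor $\log^2(eT/S)$.

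Section 2 gives the setup and the result on estimation. Section 3 treats jump locations, Section 4 treats random first stages, and Section 5 concludes. All proofs are in the Appendix.

## 2 Setup and Estimation Procedure

### 2.1 Model

Let $n\ge2$, and let $Z_{it}\in\mathbb R^q$, $q\ge P$, be instruments with $\operatorname{Cov}(Z_{it},\Delta e_{it})=0$ for $t=2,\dots,T$. The law of $(Z_{it},X_{it},e_{it})_t$ does not depend on $i$. Put
$$A_t=\operatorname{Cov}(Z_{it},X_{it}),\qquad B_t=-\operatorname{Cov}(Z_{it},X_{i,t-1}).$$
We call $Q=(A_t,B_t)_{t=2}^T$ the *first stage*. Differences remove $\alpha_i$ and covariances remove $\theta_t$, so
$$\operatorname{Cov}(Z_{it},\Delta Y_{it})=(L\beta)_t:=A_t\beta_t+B_t\beta_{t-1}. \tag{2}$$

Slope $p$ *jumps at* $t$ if $\beta_{t,p}\ne\beta_{t-1,p}$. Let $\mathcal B(S,D,a)$ be the set of paths with entries in $[-1,1]$ such that:

- there are at most $S$ jumps, summed over the slopes;
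- two jumps of the same slope are at least $D$ periods apart;
- every jump has absolute size at least $a$.

Thus $D=1$ and $a=0$ impose no restriction. We always take $S\ge1$. We write $|\cdot|$ for the Euclidean norm and $\|h\|^2=\sum_t|h_t|^2$ for a path $h$. For a matrix, $\|\cdot\|$ is the operator norm and $s_j(\cdot)$ is the $j$th largest singular value.

### 2.2 A Multiscale Moment Estimator

Let hats denote cross-sectional sample covariances with divisor $n-1$, and put
$$\hat\varphi_t(b)=\widehat{\operatorname{Cov}}(Z_{it},\Delta Y_{it})-\hat A_tb_t-\hat B_tb_{t-1}.$$
Given $D$, $a$ and a threshold $\lambda$, let $\hat\beta$ have the fewest jumps among all $b\in\mathcal B(\infty,D,a)$ satisfying
$$\Big|\sum_{t\in I}\hat\varphi_t(b)\Big|_\infty\le\lambda\sqrt{|I|}\quad\text{for every interval } I\subset\{2,\dots,T\}. \tag{3}$$
Set $\hat\beta=0$ if there is no such $b$. This applies the multiscale principle of Davies and Kovac (2001) and Frick, Munk and Sieling (2014) to moment conditions. The estimator uses neither $S$ nor $Q$.

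### 2.3 Assumptions and Main Results

**Assumption A** (first stage). All $P$ singular values of each $A_t$ and $B_t$ lie in $[1/K,K]$. For every interval $I$,
$$s_P\Big(|I|^{-1}\sum_{t\in I}(A_t+B_t)\Big)\ge1/K.$$

**Assumption B** (sampling errors). Let $\zeta_t$ be any fixed entry of $\hat A_t-A_t$, of $\hat B_t-B_t$, or of $\widehat{\operatorname{Cov}}(Z_{it},\Delta e_{it})$. For a fixed $\delta\in(0,2]$, every interval $I$ and every $x>0$,
$$\Pr\Big(\Big|\sum_{t\in I}\zeta_t\Big|>x\sqrt{|I|/n}\Big)\le K'\exp(-x^\delta/K').$$

**Discussion of assumptions.** Since $A_t+B_t=\operatorname{Cov}(Z_{it},\Delta X_{it})$, Assumption A contains the usual rank condition for differenced IV on every subsample. It also makes the instruments strong for $X_{it}$ and for $X_{i,t-1}$ separately.

If $2S<T-1$, Assumption A identifies the path. Indeed, the difference $h$ of two paths then satisfies $h_t=h_{t-1}$ at some date. The equation $Lh=0$ forces $h_t=0$ there, and hence everywhere.

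Assumption B is the tail condition of Bada et al. (their Assumption C), imposed on the first-stage moments as well. They do not bound the slopes. That restriction helps our upper bounds and strengthens our lower bounds.

Throughout, $K\ge2$ is large enough in terms of $P$, and $K'$ is large enough in terms of $P,q,K$. Constants $c,C>0$ depend only on $P,q,K,K',\delta$ and may change from line to line. We take
$$\lambda=C_0\log(nT)^{1/\delta}/\sqrt n$$
with $C_0$ sufficiently large. The minimax risk is
$$R(Q,S,D)=\inf_{\tilde\beta}\ \sup\ T^{-1}\mathbb E\|\tilde\beta-\beta\|^2 .$$
The supremum is over $\beta\in\mathcal B(S,D,0)$ and all laws of the model that have first stage $Q$ and satisfy Assumption B. The estimator $\tilde\beta$ may use $Q$.

**Theorem 1** (estimation). *Let $T\ge2P+2$ and $S\le T/3$.*

*(i) Suppose Assumptions A and B hold and $\beta\in\mathcal B(S,D,0)$. If $D\ge2P+1$, then*
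$$T^{-1}\mathbb E\|\hat\beta-\beta\|^2\le C\,\frac{S\log(nT)^{2/\delta}}{nT},$$
*and $\max_t|\hat\beta_t-\beta_t|\le C\lambda$ with probability at least $1-(nT)^{-2}$. For any $D$, if $\lambda\le1$, the risk is at most $C(S/T)\min\{1,C^S\lambda^2\}$.*

*(ii) Let $P\le q\le2P-1$ and $S\ge3P$. There is a first stage satisfying Assumption A, with $A_t+B_t$ constant and $s_q([A_t,B_t])\ge1/K$, such that for all $n$*
$$R(Q,S,2P)\ge c\,\frac ST\min\Big\{1,\frac{4^{S/(3P)}}n\Big\}.$$

At spacing $2P$, therefore, of order $\log n$ jumps can cancel the whole gain from the cross-section. The last statement in (i) shows that exponential dependence on $S$ is also the worst possible. The bound on $s_q$ means that none of the $q$ instruments is redundant.

**Remark 1.** If $s_{2P}([A_t,B_t])\ge1/K$ for all $t$, Lemma 1 in the Appendix gives the first two bounds of (i) with $D=1$. So $2P$ is exactly the number of non-redundant instruments needed to guarantee these bounds under free spacing.

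## 3 Detecting the Jump Locations

Exact dating requires a lower bound on the jump sizes. Such a bound also lowers the critical spacing.

**Theorem 2** (dating). *Let $T\ge2P+2$ and $S\le T/3$.*

*(i) Suppose Assumptions A and B hold and $\beta\in\mathcal B(S,P+1,C_1\lambda)$, with $C_1$ sufficiently large. Compute $\hat\beta$ with $D=P+1$ and $a=C_1\lambda$. With probability at least $1-(nT)^{-2}$, every slope of $\hat\beta$ has exactly the true jump dates.*

*(ii) Let $P\le q\le2P-1$, $S\ge 6P$ and $n\le4^{\lfloor S/(6P)\rfloor}/P^2$. There is a first stage with the properties listed in Theorem 1(ii) for which the following holds. Every procedure misstates the number of jumps with probability at least $1/4$, for some $\beta\in\mathcal B(S,P,1/12)$ and some law satisfying Assumption B.*

On the event in (i), an IV estimator refitted at the detected dates equals its infeasible counterpart with known dates. This is the step on which the oracle property of Bada et al. rests. In (ii), all jumps have size at least $1/12$, so the failure is not due to small jumps.

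## 4 Randomly Fluctuating First Stages

The first stages in Theorems 1 and 2 are constructed. We now draw $Q$ at random and study the minimax risk for the realized $Q$.

**Assumption C** (random first stage).

(i) We have $q=P$. The pairs $(A_t,B_t)$ are i.i.d. from a fixed law, and Assumption A holds almost surely.

(ii) The pairs $(A_t,B_t)$ and $(B_t,A_t)$ have the same law.

(iii) The matrix $M_t=-A_t^{-1}B_t$ has a bounded Lebesgue density.

(iv) We have $n\to\infty$, $\log T=n^{o(1)}$, $S<T$ and $S/\log^4n\to\infty$.

Reversing time exchanges $A_t$ and $B_t$ in (2), so (ii) is a reversibility condition. For example, suppose $Z_{it}=\Delta W_{it}$ with $(W_{it},X_{it})_t$ stationary and time-reversible. Then $A_t=B_t$, and both can be normalized to the identity. Adding independent uniform noise on $[-\epsilon,\epsilon]$ to each entry gives (i)–(iii) for any $0<\epsilon\le1/(2P)$.

In this section probabilities refer to $Q$, and constants may depend on its law. Put
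$$\psi=\frac ST\min\Big\{1,\frac{\log(eT/S)}{\log n}\Big\}^2 .$$

**Theorem 3** (odd $P$). *Suppose Assumption C holds.*

*(i) If $P$ is odd, then $R(Q,S,1)\ge c\psi$ with probability tending to one.*

*(ii) If $P=1$, the maximal risk of $\hat\beta$, computed with $D=1$ and $a=0$, is $O_p(\psi)$. Hence $\psi$ is the minimax order, and it is attained without knowledge of $S$.*

Here is the source of the rate. Write $y=\log(eT/S)$ and suppose $y\le\log n$. For $P=1$, the logarithm of the modulus of a solution of $Lh=0$ is a random walk. Where this walk rises and then falls by $\log n$, it carries a perturbation of $\beta$ that the data cannot detect.

The parameter can place its jumps in the most favorable fraction $S/T$ of the sample. Among such rare stretches there are hills of width $\log^2n/y$, so the budget pays for $Sy/\log^2n$ hills. The same rarity allows each hill a flat top of length $y$. The total squared error is therefore of order $Sy^2/\log^2n$.

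**Theorem 4** (even $P$). *Suppose Assumption C holds, $P$ is even, $T\ge n$ and $S\ge T/\sqrt n$. There is $\epsilon_0>0$ such that, with probability tending to one,*
$$\frac{c}{\sqrt n\log n}\le R(Q,S,1)\le n^{-\epsilon_0}.$$

**Remark 2.** By Lemma 2, each of our lower bounds on the risk also bounds the loss from below with probability at least $1/7$. The bounds thus exclude faster uniform rates in probability as well as in expectation.

## 5 Conclusion

The doubled instrument requirement of Bada et al. cannot be removed in general. For bounded slopes and arbitrary first stages satisfying Assumption A, it can be removed exactly when the jumps of each slope are at least $2P+1$ periods apart. For dating large jumps, the threshold is $P+1$.

Our lower bounds concern models whose only exogeneity restrictions are the differenced moment conditions. Further valid moments, for example in levels, can change the answer. We do not prove a matching upper bound in Theorem 3 for odd $P\ge3$, and we do not determine the exponent in Theorem 4. We also make no claim that $\hat\beta$ can be computed quickly.

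## Appendix: Proofs

### A.1 Two Basic Lemmas

Write $h=\hat\beta-\beta$. Call a date $t\ge2$ *quiet* if $h_t=h_{t-1}$, and let $\mathcal J$ be the set of all other dates in $\{1,\dots,T\}$.

**Lemma 1.** *Suppose Assumptions A and B hold and $\beta\in\mathcal B(S,D,a)$. With probability at least $1-(nT)^{-2}$, we have $|\mathcal J|\le2S+1$ and:*

*(a) $|A_th_t+B_th_{t-1}|\le C\lambda$ for all $t\ge2$;*

*(b) $|h_t|\le C\lambda$ at quiet dates, and $\sum_{t\text{ quiet}}|h_t|^2\le CS\lambda^2$;*

*(c) $|h_t|\le C^{d+1}\lambda$ if $t$ is within distance $d$ of a quiet date.*

*Proof.* There are at most $T^2$ intervals. By a union bound, all sums in Assumption B are at most $\lambda\sqrt{|I|}$ in modulus with the stated probability. On this event $\beta$ satisfies (3), so $\hat\beta$ has at most $S$ jumps and $|\mathcal J|\le2S+1$. Since both paths satisfy (3),
$$\Big|\sum_{t\in I}(\hat A_th_t+\hat B_th_{t-1})\Big|\le C\lambda\sqrt{|I|}.$$
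The entries of $h$ are bounded by 2. So if $I$ is a single date or consists of quiet dates, we may remove the hats at a cost of $C\lambda\sqrt{|I|}$.

Single dates give (a). On an interval of quiet dates, $h$ equals a constant $v$, and Assumption A gives $|I||v|^2\le C\lambda^2$. There are at most $2S+1$ maximal such intervals, which proves (b). Finally, (a) gives $|h_t|\le K^2|h_{t\pm1}|+C\lambda$, and (c) follows by iteration. ∎

The exceptional event adds at most $4P(nT)^{-2}$ to the risk. This is negligible in all bounds below.

**Lemma 2.** *Let $Q$ satisfy Assumption A. Let $h^1,\dots,h^N$ be paths supported on disjoint sets of dates, with $n\|Lh^j\|^2\le1$. Suppose all paths $\beta^\omega=\beta^0+\sum_j\omega_jh^j$, $\omega\in\{0,1\}^N$, have entries in $[-1,1]$.*

*Then there are laws $\Pr_\omega$ of the model, with slopes $\beta^\omega$ and first stage $Q$, that satisfy Assumption B. Laws whose indices differ in one coordinate are within total variation distance $1/2$. With $\Lambda=\sum_j\|h^j\|^2$, every estimator satisfies*
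$$\max_\omega{\Pr}_\omega\big(\|\tilde\beta-\beta^\omega\|^2\ge\Lambda/32\big)\ge1/7 .$$

*Proof.* Let the coordinates of all $Z_{it}$ be independent random signs, and let $u_{it}$ be independent standard normal variables. For a path $\beta$, set
$$X_{it}=A_t'Z_{it}-B_{t+1}'Z_{i,t+1},\qquad Y_{it}=(L\beta)_t'Z_{it}+u_{it},\qquad e_{it}=Y_{it}-X_{it}'\beta_t .$$
Terms containing $Z_{i1}$ or $Z_{i,T+1}$ are omitted, and $\alpha_i=\theta_t=0$. The first stage is $Q$. The coefficient of $Z_{it}$ in $\Delta e_{it}$ is $(L\beta)_t-A_t\beta_t-B_t\beta_{t-1}=0$, so the instruments are valid.

Each entry of a sample covariance in Assumption B is a U-statistic whose kernel is a bounded variable times a sub-Gaussian one. Write it as an average of means of $\lfloor n/2\rfloor$ independent terms (Hoeffding, 1963). By Jensen's inequality, $\zeta_t$ is sub-Gaussian with variance factor $C/n$. The $\zeta_t$ are independent within each residue class of $t$ modulo 3. Assumption B follows.

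The law of $(X,Z)$ does not depend on $\beta$. Changing $\omega_j$ therefore gives Kullback–Leibler divergence $n\|Lh^j\|^2/2\le1/2$. Pinsker's inequality gives the total variation bound.

The rest is Assouad's argument. Let $\tilde\omega_j\in\{0,1\}$ give the best fit to $\tilde\beta$ on the support of $h^j$, and put $W=\sum_j\|h^j\|^2\mathbf 1(\tilde\omega_j\ne\omega_j)$. The squared error is at least $W/4$. For uniformly distributed $\omega$, each $\tilde\omega_j$ is wrong with probability at least $1/4$. Thus $\mathbb EW\ge\Lambda/4$. As $W\le\Lambda$, we get $\Pr(W\ge\Lambda/8)\ge1/7$. ∎

### A.2 Proofs of Theorems 1 and 2

**Upper bounds.** Work on the event of Lemma 1. Since $2S+1<T$, every date is within distance $2S+1$ of a quiet date. Parts (b) and (c), together with the boundedness of $h$, give the bound in Theorem 1(i) for arbitrary $D$.

Suppose $D\ge2P+1$. In any $2P+1$ consecutive dates, each of the $2P$ slopes of $\beta$ and $\hat\beta$ jumps at most once. Every date is therefore within distance $2P+1$ of a quiet date. Hence $\max_t|h_t|\le C\lambda$ and $\|h\|^2\le CS\lambda^2$. This proves Theorem 1(i).

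For Theorem 2(i), let $s$ be a quiet date. By (c), and for $C_1$ large, $|h_t|<a/2$ whenever $|t-s|\le P+2$. All jumps of both paths have size at least $a$. So at dates within $P+1$ of $s$, a slope of $\hat\beta$ jumps if and only if the same slope of $\beta$ does.

The path $\beta$ has at most $P$ jumps in $P+1$ consecutive dates. Hence, unless the sample ends first, one of $s+1,\dots,s+P+1$ is quiet. The same holds to the left of $s$. Induction covers all dates.

**Construction of the first stage.** Fix an integer $r\ge1$ with $6rP<T$. Let $g_0,\dots,g_{6r}$ be the sequence
$$0,\quad \underbrace{2^{1-r},\dots,\tfrac12,1}_{r\text{ terms}},\quad\underbrace{2,3,2,1,\ \dots,\ 2,3,2,1}_{4r\text{ terms}},\quad\underbrace{\tfrac12,\dots,2^{1-r}}_{r-1\text{ terms}},\quad0 .$$
We now use $h$ for the following path, which starts at zero. In *round* $j=1,\dots,6r$, slope $p$ moves from $g_{j-1}$ to $g_j$ at date $1+(j-1)P+p$. The middle $4r$ rounds give $\|h\|^2\ge4rP^2$.

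Consider a date $t$ in a round $2\le j\le6r-1$. Let $p$ be the slope that moves, and put $d=g_j-g_{j-1}$. Let $\Xi_t$ be the matrix $I/2$ with its $p$th column replaced by $-h_{t-1}/d$. Then
$$\Xi_th_t+(I-\Xi_t)h_{t-1}=h_{t-1}+\Xi_t(h_t-h_{t-1})=0 .$$
Both $g_{j-1}/|d|$ and $g_j/|d|$ lie in $[1,3]$. So $\Xi_t$ has bounded entries, and
$$|\det\Xi_t|=2^{1-P}g_{j-1}/|d|\ge2^{1-P},\qquad|\det(I-\Xi_t)|=2^{1-P}g_j/|d|\ge2^{1-P}.$$
At all other dates put $\Xi_t=I/2$.

At most one slope of $h$ moves at any date, and $q-P\le P-1$. We can therefore let $\Sigma_t$ consist of $q-P$ distinct rows of the identity matrix that correspond to slopes not moving at $t$. Define
$$A_t=\begin{pmatrix}\Xi_t\\ \Sigma_t\end{pmatrix},\qquad B_t=\begin{pmatrix}I-\Xi_t\\-\Sigma_t\end{pmatrix}.$$
Then $A_t+B_t=\binom I0$, and Assumption A holds. The matrix
$$[A_t+B_t,\ A_t]=\begin{pmatrix}I&\Xi_t\\0&\Sigma_t\end{pmatrix}$$
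has a bounded right inverse, so $s_q([A_t,B_t])\ge1/K$.

The vector $(Lh)_t$ vanishes outside the first and last rounds. In those two rounds it has at most $P$ nonzero entries, each at most $2^{1-r}$. Hence
$$\|Lh\|^2\le8P^24^{-r}. \tag{4}$$

**Proof of Theorem 1(ii).** Take $r=\lfloor S/(3P)\rfloor$. Write $h=h^{\rm odd}+h^{\rm even}$, where the two paths accumulate the jumps of the odd and the even rounds. Each has $3rP\le S$ jumps and spacing $2P$.

The entries of both paths are bounded by 2. Indeed, the ascent and the descent of $g$ each have total size 1, and in the middle part the increments of a given parity alternate between $+1$ and $-1$.

Let $\rho^2=\min\{1/4,\,4^r/(8P^2n)\}$. The paths $-\rho h^{\rm even}$ and $\rho h^{\rm odd}$ lie in $\mathcal B(S,2P,0)$ and differ by $\rho h$. By (4), Lemma 2 applies with $N=1$ and $\Lambda\ge4rP^2\rho^2$. ∎

**Proof of Theorem 2(ii).** Take $r=\lfloor S/(6P)\rfloor$. Let each slope of $\beta^0$ start at zero and switch between $0$ and $1/2$ at its date in every round except round $r+1$. Put $\beta^1=\beta^0+h/12$.

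The increments of $g$ are at most 1 in modulus, and the increment in round $r+1$ equals 1. So both paths lie in $\mathcal B(S,P,1/12)$, and $\beta^1$ has $P$ more jumps than $\beta^0$. By (4) and Lemma 2, their laws are within total variation distance $1/2$. The two error probabilities of any procedure thus sum to at least $1/2$. ∎

### A.3 Proof of Theorem 3(i)

Extend $(M_t)$ to an i.i.d. sequence indexed by $\mathbb Z$, and put $F_\ell=M_\ell\cdots M_1$. We have $\|M_t^{\pm1}\|\le K^2$. By Assumption C(ii), $M_t^{-1}$ has the law of $M_t$, and hence $F_\ell^{-1}$ has the law of $F_\ell$.

**Lemma 3.** *(a) The density of $F_2$ is bounded below on a neighborhood of the identity.*

*(b) There are $C_*\ge1$ and $p_*>0$ such that, for all $r\ge1$ and Borel sets $\mathcal U$,*
$$\Pr\big(F_{2r+1}\in\mathcal U,\ \|F_j^{\pm1}\|\le C_*\text{ for all }j\le2r+1\big)\ge p_*^r\Pr(M_1\in\mathcal U).$$

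*(c) If $P=2k+1$, then for all $r\ge1$ and $\ell\ge Cr$,*
$$\Pr\big(s_{k+1}(F_\ell)\le e^{-c\sqrt{r\ell}}\big)\ge\tfrac14\,10^{-r}.$$

*Proof.* (a) The Haar measure $\nu(dx)=|\det x|^{-P}dx$ on $GL_P(\mathbb R)$ is invariant under inversion and under translation on either side. The $\nu$-density $f$ of $M_1$ is bounded and compactly supported, and $f(x^{-1})=f(x)$ almost everywhere. So $f*f$ is continuous, and $f*f(I)=\int f^2d\nu>0$.

(b) Choose a relatively compact open neighborhood $O=O^{-1}$ of the identity with $f*f\ge c$ on $OO$. By induction, the law of $F_{2r}$ restricted to $\{F_2,F_4,\dots,F_{2r}\in O\}$ has density at least $c(c\nu(O))^{r-1}$ on $O$. On this event all partial products up to $F_{2r+1}$ are bounded, as are their inverses.

The restricted density of $F_{2r+1}$ at $x$ is then at least $c(c\nu(O))^{r-1}\Pr(M_1\in xO)$. The last factor is positive and lower semicontinuous on the compact support of $M_1$, so it is bounded below there. Since $f$ is bounded, (b) follows.

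(c) Put $\xi_t=P^{-1}\log|\det M_t|$, $\bar M_t=e^{-\xi_t}M_t$ and $\eta_t=\xi_t-\mathbb E(\xi_t\mid\bar M_t)$. A set that meets each ray from the origin at most once has Lebesgue measure zero. Hence $\sigma^2=\mathbb E\eta_t^2>0$. Let $F^\circ_\ell$ be the product of the matrices $e^{-\eta_t}M_t$. It is a function of $(\bar M_t)$, and
$$\log s_{k+1}(F_\ell)=\log s_{k+1}(F^\circ_\ell)+\sum_{t\le\ell}\eta_t .$$

Inversion preserves the law of $M_t$ and maps $(\xi_t,\bar M_t)$ to $(-\xi_t,\bar M_t^{-1})$. It therefore changes the sign of $\eta_t$, so $F^\circ_\ell$ has the same law as its inverse. Inversion replaces the middle singular value by its reciprocal. Thus $\Pr(s_{k+1}(F_\ell^\circ)\le1)\ge1/2$.

Given $(\bar M_t)$, the $\eta_t$ are independent, centered and uniformly bounded. For large $\ell$, their conditional variances sum to at least $\sigma^2\ell/2$ with probability at least $3/4$. Condition on a value of $(\bar M_t)$ for which both events occur. Such values have probability at least $1/4$.

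If $\ell/r$ is large, we can split the indices into $r$ groups, each with conditional variance at least $\sigma^2\ell/(4r)$. By the Berry–Esseen inequality, each group sum is below $-\sigma\sqrt{\ell/(4r)}$ with probability at least $1/10$. If this happens for all groups, then $\sum_t\eta_t\le-\sigma\sqrt{r\ell}/2$. ∎

Now let $P=2k+1$, and put
$$y=\min\{\log(eT/S),\log n\},\qquad r=\lceil c_1y\rceil,\qquad\ell=\lceil C_2\log^2n/r\rceil .$$
The constant $c_1\le1$ is chosen below. The constant $C_2$ is so large that Lemma 3(c) applies with $e^{-c\sqrt{r\ell}}\le1/n$. An *orbit* of a string $M_1,\dots,M_m$ is a sequence $v_0,\dots,v_m$ with $v_j=M_jv_{j-1}$.

**Step 1: a hill.** For a string of length $2\ell$ and $0\le j<2\ell$, let $\mathcal A_j$ be the event that some orbit satisfies
$$\max_i|v_i|=|v_j|=1,\qquad|v_0|,|v_{2\ell}|\le1/n .$$
The matrices $(M_\ell\cdots M_1)^{-1}$ and $M_{2\ell}\cdots M_{\ell+1}$ are independent copies of $F_\ell$. With probability at least $100^{-r}/16$, each contracts a subspace of dimension $k+1$ by the factor $1/n$. Since $2(k+1)>P$, the two subspaces share a nonzero vector. Take it as $v_\ell$ and normalize the orbit. This shows that
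$$\sum_j\Pr(\mathcal A_j)\ge100^{-r}/16 .$$

**Step 2: a flat top.** Take a string of length $m=2\ell+2r$. Let $\mathcal E_j$ be the event that both of the following hold:

- the partial products of $M_{j+1},\dots,M_{j+2r+1}$ and their inverses have norm at most $C_*$;
- replacing these $2r+1$ matrices by their product gives a string in $\mathcal A_j$.

By Lemma 3(b) and Fubini's theorem, $\Pr(\mathcal E_j)\ge p_*^r\Pr(\mathcal A_j)$.

Let $\mathcal K$ be the set of orbits of the long string with $\max_i|v_i|\le1$ and $|v_0|,|v_m|\le1/n$. Call an index $i$ *high* if $\max_{v\in\mathcal K}|v_i|\ge C_*^{-2}$, and let $\mathcal N$ count the high indices. On $\mathcal E_j$, fill in the orbit from $\mathcal A_j$ and divide it by $C_*$. The result lies in $\mathcal K$ and shows that $j,\dots,j+2r$ are all high. Hence $\mathcal N\mathbf 1(\mathcal N\ge r)\ge\sum_j\mathbf 1(\mathcal E_j)$, and
$$\mathbb E[\mathcal N;\ \mathcal N\ge r]\ge e^{-C_3r}, \tag{5}$$
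where $C_3\ge1$ does not depend on $c_1$.

One orbit accounts for a fixed share of $\mathcal N$. To see this, note that $\mathcal K$ is a convex body in a space of dimension $P$. Choose $v^1,\dots,v^P\in\mathcal K$ with maximal absolute determinant. By Cramer's rule, each element of $\mathcal K$ is a combination of them with coefficients in $[-1,1]$. Therefore
$$\sum_i\max_{v\in\mathcal K}|v_i|^2\le P\sum_p\|v^p\|^2,$$
and some $v\in\mathcal K$ has $\|v\|^2\ge c\mathcal N$.

**Step 3: spending the jump budget.** Cut $\{2,\dots,T\}$ into windows of $w=m+2\le C\log^2n/r$ dates. In a window, place the orbit from Step 2 on the first $m+1$ dates, and set the path to zero elsewhere. This path $h$ has at most $Pw$ jumps. Also $Lh$ is nonzero at no more than two dates, and $n\|Lh\|^2\le2K^2/n\le1$ for large $n$.

Put $N=\lfloor S/(Pw)\rfloor$, and form $N$ disjoint groups of $u$ windows each, with $u\ge\max\{1,cT/S\}$. In each group select the window with the largest count $\mathcal N^*$.

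Let $\pi=\Pr(\mathcal N\ge r)$. If $u\pi\ge1/2$, then $\mathbb E\mathcal N^*\ge(1-e^{-1/2})r$. Otherwise, consider the event that exactly one window has $\mathcal N\ge r$. By (5),
$$\mathbb E\mathcal N^*\ge ue^{-C_3r}(1-\pi)^{u-1}\ge ce^{y-C_3r}.$$
With $c_1=1/(2C_3)$, both cases give $\mathbb E\mathcal N^*\ge cr$.

The groups are independent, and $\operatorname{Var}\mathcal N^*\le w\,\mathbb E\mathcal N^*$. By Chebyshev's inequality, the selected counts sum to at least $cNr$, except with probability $Cw/(Nr)\le C\log^4n/S\to0$. Apply Lemma 2 to the $N$ selected paths, with $\beta^0=0$. All paths $\beta^\omega$ lie in $\mathcal B(S,1,0)$, and
$$\Lambda\ge cNr\ge cSy^2/\log^2n=cT\psi .\qquad∎$$

### A.4 Proof of Theorem 3(ii)

Let $P=1$ and $H=\frac12\log(1/\lambda)$, so that $H\sim\frac14\log n$. Let $(V_t)_{t\in\mathbb Z}$ have increments $\xi_t=V_t-V_{t-1}=\log|M_t|$. These are symmetric, nondegenerate and bounded by $b=2\log K$.

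For each date and each direction, define
$$d_t^\pm=\min\{j\ge1:|V_{t\pm j}-V_t|\ge H\},\qquad m_t^\pm=\max_{0\le j\le d_t^\pm}(V_{t\pm j}-V_t),$$
$$\Gamma_t^\pm=\sum_{0\le j<d_t^\pm}e^{2(V_{t\pm j}-V_t-m_t^\pm)},\qquad\pi_t^\pm=e^{-m_t^\pm}\mathbf 1(m_t^\pm<H).$$
The two directions are independent and have the same law. The event $m_t^\pm<H$ means that the walk exits downward. We omit the indices in the next lemma.

**Lemma 4.** *For large $H$, all $x\ge0$ and all $\ell\ge1$,*
$$\Pr(d>x)\le Ce^{-cx/H^2},\qquad\mathbb E[\pi;\Gamma>x]\le\frac CHe^{-cx},\qquad\mathbb E[\pi;d\le\ell]\le\frac CHe^{-cH^2/\ell}.$$
*In particular, $\mathbb E\pi\le C/H$.*

*Proof.* By the central limit theorem, the walk moves by at least $2H$ in $\lceil H^2\rceil$ steps with probability at least $c$. This gives the first bound.

Put $\Phi(u)=u+b+e^b+1-e^{-u}$, which is positive for $u\ge-b$. We have $\mathbb E\xi=0$ and $\mathbb Ee^\xi>1$, and $\Phi(u)e^{-u}$ is bounded on $u>0$. So, for $u>0$,
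$$\mathbb E\Phi(u-\xi)=\Phi(u)-(\mathbb Ee^\xi-1)e^{-u}\le\Phi(u)\exp(-ce^{-2u}).$$
Fix an integer $z\ge1$ and let $u_j=z-(V_{t+j}-V_t)$. Stop the process
$$\Phi(u_j)\exp\Big(c\sum_{i<j}e^{-2u_i}\Big)$$
at time $d$ or when $u_j\le0$, whichever comes first. It is a nonnegative supermartingale.

On the event $\mathcal M_z=\{z-1\le m<z,\ m<H\}$, the process stops at $d$. There we have $\Phi(u_d)\ge H$ and $\Gamma\le e^2\sum_{i<d}e^{-2u_i}$. Hence $\mathbb E[e^{c\Gamma};\mathcal M_z]\le Cz/H$. Multiply by $e^{1-z}$, sum over $z$, and apply Markov's inequality. This gives the second bound.

On $\mathcal M_z\cap\{d\le\ell\}$, the walk falls by $H/2$ before rising by $z$. By optional stopping, this has probability at most $Cz/H$. The walk must then fall by a further $H/2-b$ within $\ell$ steps. By the strong Markov property and Hoeffding's maximal inequality, this has conditional probability at most $e^{-cH^2/\ell}$. Summing over $z$ as before gives the third bound. ∎

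Put $W_t=[t-d_t^-,t+d_t^+]\cap\mathbb Z$ and $m_t=\max(m_t^-,m_t^+)$. Let $h=\hat\beta-\beta$, and work on the event of Lemma 1. Part (a) gives
$$\big|\,|h_u|e^{-V_u}-|h_{u-1}|e^{-V_{u-1}}\big|\le C\lambda e^{-V_u}.$$
Suppose $W_t\subset[1,T]$ and $s\in W_t$. Summing between $s$ and $t$, and using $\lambda e^H=e^{-H}=\sqrt\lambda$, we obtain
$$|h_t|\le e^{V_t-V_s}|h_s|+C\sqrt\lambda\,|W_t| .$$
If $W_t$ contains a quiet date, choose it as $s$. This gives $|h_t|\le C\sqrt\lambda|W_t|$. Otherwise let $s$ maximize $V$ on $W_t$. The first term is then at most $2e^{-m_t}$, which is at most $2\sqrt\lambda$ if $m_t\ge H$. Together with Lemma 1(b), this yields
$$\|h\|^2\le CS\lambda\max_{1\le t\le T}|W_t|^2+4\,\#\{1\le t\le T:W_t\not\subset[1,T]\}+8\sum_{t:\ W_t\subset\mathcal J,\ m_t<H}e^{-2m_t}. \tag{6}$$

The first two terms depend only on $(M_t)$. By Lemma 4, their expectations are at most $CS\lambda H^4\log^2T$ and $CH^2$. Both are $o(S/H^2)$ by Assumption C(iv).

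Now put $y=\log(eT/S)$. If $y>H$, the bound $\|h\|^2\le CS$ from Lemma 1 suffices. Otherwise let $x=C_4y$ and $\ell=\lfloor H^2/x\rfloor$, with $C_4$ large. Call $t$ *regular* if $d_t^\pm>\ell$ and $\Gamma_t^\pm\le x$ in both directions.

The irregular dates contribute at most $\sum_{t\text{ irregular}}\pi_t^-\pi_t^+$ to the last sum in (6). This quantity depends only on $(M_t)$. By Lemma 4 and the independence of the two directions, its expectation is at most
$$CTH^{-2}e^{-cx}\le CS/H^2 .$$

For the regular dates, cut $\mathbb Z$ into blocks of $\ell$ dates. A block that contains a regular date from the sum lies inside $\mathcal J$. So there are at most $(2S+1)/\ell$ such blocks.

In one such block, let $t^*$ maximize $V$ among the regular dates in the sum, and let $t$ be any of these dates. Each of $t,t^*$ lies in the interior of the other's window. At both endpoints of $W_t$ we have $V\le V_t-H\le V_{t^*}-H$. Hence $W_{t^*}\subset W_t$, and so $V_t+m_t\ge V_{t^*}+m_{t^*}$. The block therefore contributes at most
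$$\sum_te^{2(V_t-V_{t^*}-m_{t^*})}\le\Gamma_{t^*}^-+\Gamma_{t^*}^+\le2x .$$

In total, the regular dates contribute at most $CSx/\ell\le CSy^2/H^2$, whatever the set $\mathcal J$ is. Thus the maximal risk is bounded by a function of $(M_t)$ whose expectation is at most $C\psi$. Markov's inequality completes the proof. ∎

### A.5 Proof of Theorem 4

We use the following published result. Suppose the law of $M_t$ has compact support in $GL_P(\mathbb R)$, and that this support generates a Zariski dense semigroup. Then there are numbers $\gamma_1>\dots>\gamma_P$ such that, for each $\epsilon>0$,
$$\Pr\Big(\max_j|\ell^{-1}\log s_j(F_\ell)-\gamma_j|>\epsilon\Big)$$
decays exponentially in $\ell$. See Gol'dsheid and Margulis (1989) for the strict inequalities, and Le Page (1982) and Benoist and Quint (2016) for the deviation bound.

Our support has positive Lebesgue measure, so it is Zariski dense. Reversibility gives $\gamma_j=-\gamma_{P+1-j}$. With $P=2k$, we thus have $\gamma:=\gamma_k=-\gamma_{k+1}>0$. For a matrix $F$, let the $P\times k$ matrices $U_F$ and $\bar U_F$ hold its first $k$ and last $k$ right singular vectors.

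We also need a volume estimate. In a fixed ball of $k\times k$ matrices centered at zero, the set $\{s_k\le x\}$ has volume between $cx$ and $Cx$ for small $x$. Indeed, $s_k\le x$ holds if the last column is within $x$ of the span of the others. Conversely, it implies that some column is within $\sqrt k\,x$ of the span of the others.

**Upper bound.** Let $\ell=\lfloor\log(1/\lambda)/(2\log K)\rfloor$ and $\ell<t<T-\ell$. Put
$$G=(M_t\cdots M_{t-\ell+1})^{-1},\qquad F=M_{t+\ell+1}\cdots M_{t+2},\qquad\Theta=U_F'M_{t+1}\bar U_G .$$
Iterate Lemma 1(a) in both directions from $t$. Since $\lambda K^{2\ell}\le1$ and $h=\hat\beta-\beta$ is bounded, we get $|Gh_t|\le C$ and $|FM_{t+1}h_t|\le C$.

Given $F$ and $G$, the matrix $\Theta$ has bounded density and bounded support. So, outside an event of probability $Ce^{-c\ell}$ that depends only on $Q$,
$$s_k(F),\,s_k(G)\ge e^{\gamma\ell/2},\qquad s_k(\Theta)\ge e^{-\gamma\ell/4}.$$
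Then $|U_G'h_t|$ and $|U_F'M_{t+1}h_t|$ are at most $Ce^{-\gamma\ell/2}$. Writing $h_t=U_GU_G'h_t+\bar U_G\bar U_G'h_t$ gives the same bound for $|\Theta\bar U_G'h_t|$. Hence $|h_t|\le Ce^{-\gamma\ell/4}$.

The maximal risk is therefore bounded by a function of $Q$ with expectation at most $C(e^{-c\ell}+\ell/T)$. Since $\ell\asymp\log n$ and $T\ge n$, Markov's inequality gives the upper bound.

**Lower bound.** Now let $\ell=\lceil2\log n/\gamma\rceil$, and consider a string of length $2\ell+2$. Let $G$ be the inverse of the product of the first $\ell$ matrices. Let $\Pi$ be the product of the next two, and $F$ the product of the last $\ell$.

The ranges of $\bar U_F$ and $\bar U_G$ are i.i.d. subspaces. For any finite partition of the Grassmannian, they fall in the same cell with probability at least one over the number of cells. So, for any fixed $\rho>0$ and large $n$, with probability at least $c(\rho)$,
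$$\|U_F'\bar U_G\|\le\rho,\qquad s_{k+1}(F),\,s_{k+1}(G)\le1/n .$$
Condition on such $F$ and $G$. For small $\rho$, Lemma 3(a) shows that
$$U_F'\Pi\bar U_G=U_F'\bar U_G+U_F'(\Pi-I)\bar U_G$$
has density at least $c$ on a fixed ball around zero. Put $x=1/(2K\sqrt n)$. By the volume estimate, with probability at least $cx$ there is a unit vector $v$ in the range of $\bar U_G$ with $|U_F'\Pi v|\le x$.

Follow the orbit with $v_\ell=v$ up to index $\ell+2$. There, replace $\Pi v$ by its projection onto the range of $\bar U_F$, and continue the recursion. Both ends of this sequence have norm at most $C/n$. Divide it by its maximal norm, which is at least 1, and extend it by zero. The resulting path $h$ has entries in $[-1,1]$ and at most $C\log n$ jumps. Moreover,
$$\|h\|\ge1,\qquad\|Lh\|^2\le K^2x^2+C/n^2\le1/n .$$

There are at least $cT/\log n$ disjoint windows, and each independently carries such a path with probability at least $c/\sqrt n$. Since $T\ge n$, with probability tending to one at least $cT/(\sqrt n\log n)$ windows do. For small $c$, this many paths use at most $T/\sqrt n\le S$ jumps. Lemma 2 gives the lower bound. ∎
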